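# HEAVIER TAILS, SMALLER REGRET: MINIMAX REINFORCEMENT LEARNING UNDER HEAVY-TAILED LINEAR DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how the tails of the transition noise affect the best achievable regret, and we show that heavier tails can reduce it by a polynomial factor. The setting is an unknown controllable linear system with an unknown noise law and a smooth convex cost of growth order $p\in[1,2)$. The learner follows one trajectory, is given no stabilizing controller, and competes with the optimal nonlinear policy. Our algorithm explores immediately after large shocks, when information is cheapest. Under a nondegeneracy condition, for noise of unknown tail index $\alpha>p$, its expected regret is
$$O\Big(T^{\frac12-\frac{2-p}{2\min\{\alpha,\,p+2\}}}\Big).$$
For smooth noise densities, this rate is locally minimax up to a constant at every system whose optimal policy is affine in some input direction, as happens with redundant actuators. At every other system, the same algorithm has polylogarithmic regret. For a Lipschitz cost, the minimax regret is $T^{1/3}$ under Gaussian noise, $T^{1/4}$ at $\alpha=2$, and $T^{1/6}$ at $\alpha=3/2$.

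## 1 INTRODUCTION

Reinforcement learning (RL) is often applied to systems whose state occasionally receives a very large shock. Anonymous (2027) recently proposed studying such *heavy-tailed dynamics* separately from heavy-tailed rewards, with a Lipschitz cost and with $x_{t+1}=Ax_t+Bu_t+w_t$ as the motivating example. For countable state spaces, they prove sublinear episodic regret, assuming that the learner keeps the state stable. Their exponent tends to one as the tail index $\alpha$ tends to one.

For heavy-tailed rewards, this deterioration is unavoidable (Bubeck et al., 2013). Dynamics differ in one respect. A large reward only corrupts a sample, whereas a large disturbance also moves the learner to a new state, where an experiment may have a different price. The model of Anonymous (2027) bounds the tail probability from both sides, but their analysis does not use the lower bound, which guarantees that large shocks occur.

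In this work, we show that this lower bound can determine the minimax regret. We consider the linear example with continuous states and inputs. If the cost grows more slowly than quadratically, the value function has little curvature far from the origin. An input perturbation applied after a large shock therefore costs little, although it reveals as much as it would anywhere else.

The paper makes three contributions:

- We give one algorithm with a regret bound for every noise law with a finite $p$-th moment. The bound *decreases* as the upper quantiles of the noise increase. The algorithm does not know the noise law, the tail index or the horizon, and it stabilizes the system itself.
- We prove a lower bound that matches up to a constant for Gaussian and smooth power-law noise, and up to logarithms for every smooth noise law. In particular, Gaussian noise attains the worst-case rate.
- We identify the systems to which this rate applies. They are exactly those whose optimal policy is affine in some input direction.

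## 2 RELATED WORK

Regret bounds for heavy-tailed rewards worsen as moments are lost (Bubeck et al., 2013; Zhuang & Sui, 2021; Chen et al., 2026). In contrast, autoregressive coefficients can be estimated faster under infinite-variance noise (Hannan & Kanter, 1977). That effect does not explain our result. In our hard instances, the optimal policy gives no information about the relevant parameter, however large the shocks are.

For unknown linear systems with quadratic cost, the minimax regret is of order $\sqrt T$ (Mania et al., 2019; Simchowitz & Foster, 2020; Ziemann & Sandberg, 2022). For convex costs and light-tailed noise, $\widetilde O(\sqrt T)$ regret is known against linear or disturbance-feedback policies, given a stable system or a stabilizing controller (Plevrakis & Hazan, 2020; Cassel et al., 2022). In episodic nonlinear control with Gaussian noise, Wang et al. (2025) obtain polylogarithmic regret when the optimal policy is persistently exciting, and square-root regret otherwise. Theorem 1(b) is an analogue of their first result. We know of no earlier minimax regret exponent in control that improves with heavier tails.

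We borrow several ideas. Exploring when mistakes are cheap appears in opportunistic bandits (Wu et al., 2018), and our waiting rule is of rent-or-buy type (Karlin et al., 1988). Chen & Hazan (2021) identify systems with large inputs. We use the metric median (Nemirovskij & Yudin, 1983; Hsu & Sabato, 2016) and a smoothed singular value argument (Sankar et al., 2006). Our lower bound uses alternatives that the optimal policy cannot detect, following Simchowitz & Foster (2020) and Ziemann & Sandberg (2022). Like Anonymous (2027), we measure statistical error against the fixed optimal value function.

## 3 PROBLEM FORMULATION

The state $x_t\in\mathbb R^d$ and input $u_t\in\mathbb R^m$ satisfy
$$x_{t+1}=\Theta z_t+w_t,\qquad \Theta=[A\ \ B],\quad z_t=(x_t,u_t),\quad x_1=0,\tag{1}$$
where the $w_t$ are i.i.d. with law $\nu$. Both $\Theta$ and $\nu$ are unknown. The noise need not be centered or symmetric.

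Write $\langle z\rangle=(1+|z|^2)^{1/2}$ and fix $p\in[1,2)$. The cost $c\in C^2$ is known. For some $\mu,L>0$,
$$c-\mu\langle\cdot\rangle^p\text{ is convex and nonnegative},\qquad \|\nabla^kc(z)\|\le L\langle z\rangle^{p-k}\quad(k=0,1,2).\tag{2}$$
The regret is
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^Tc(z_t)-\inf\ \mathbb E\sum_{t=1}^Tc(z_t),\tag{3}$$
where the infimum is over all causal policies that know $(\Theta,\nu)$.

Fix a known $\kappa\ge1$. Let $\mathcal K$ be the compact set of $\Theta$ with $\|\Theta\|\le\kappa$ and $\sigma_d([B,AB,\dots,A^{d-1}B])\ge1/\kappa$. A *model* is a pair $(\Theta,\nu)$ with $\Theta\in\mathcal K$ and $\|w\|_{L^p(\nu)}\le3\kappa$. Lemma 1 provides each model with an optimal average cost $J$, a relative value function $V$ and an optimal policy $\pi$. Put $\bar V(y)=\mathbb EV(y+w)$ and $z^\star(x)=(x,\pi(x))$. The action gap and its expected sum are
$$G(z)=c(z)+\bar V(\Theta z)-V(x)-J,\qquad \mathrm{Gap}(T)=\mathbb E\sum_{t\le T}G(z_t).\tag{4}$$

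The true *system* belongs to the class $\mathcal M(\kappa)$ of models with $\|w\|_{L^p(\nu)}\le\kappa$ and
$$\langle\Theta z^\star(x)\rangle\ge\langle x\rangle/\kappa\quad\text{for all }x.\tag{5}$$
This says that the optimal policy does not cancel a large state in a single step.

A system is *uninformative* if $x\mapsto v^\top\pi(x)$ is affine for some $v\ne0$, and *informative* otherwise. A noise law is *smooth* if it has a positive density and, for some $I<\infty$,
$$\mathrm{KL}\big(\nu\,\|\,\nu(\cdot-h)\big)\le I|h|^2\quad\text{for all }h.\tag{6}$$
Only the lower bound uses (6).

**Relevant examples.** The cost $(1+x^\top Qx+u^\top Ru)^{p/2}$ with $Q,R\succ0$ becomes $\langle z\rangle^p$ after a linear change of coordinates. For $p=1$, it is the Lipschitz pseudo-Huber cost. Appendix A verifies the following for $c=\langle z\rangle^p$.

- If $p>1$, then (5) holds for large enough $\kappa$ whenever $A$ is invertible. The matrix $A$ may be unstable.
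- If $p=1$, it suffices that $\|A\|+2\|B\|\le1$ and $\sigma_{\min}(A)\ge\|B\|$.
- Every system with $\ker B\ne\{0\}$ is uninformative, whatever the noise law. This includes all systems with $m>d$.
- Every system with $d=m=1$ and Gaussian noise is informative.

Gaussian and Student laws are smooth, since their log-densities have bounded Hessians.

Unless stated otherwise, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $d,m,p,\mu,L,\kappa$.

## 4 CHALLENGES IN HEAVY-TAILED EXPLORATION

The price of a deviation of size $\delta$ at a state of size $M$ is described by
$$\Psi(\delta,M)=\frac{\delta^2}{(M+\delta)^{2-p}}\asymp\min\{\delta^2M^{p-2},\ \delta^p\}.\tag{7}$$

**Lemma 1 (Value and Action-Gap Bounds)** *Every model has a constant $J\asymp1$, a convex $C^1$ function $V$ and a continuous $\pi$ such that, for a constant $\rho<1$ and all $x,u,e$,*
$$V(x)\asymp\langle x\rangle^p,\qquad|\nabla V(x)|\lesssim\langle x\rangle^{p-1},\qquad|\pi(x)|\lesssim\langle x\rangle,\tag{8}$$
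$$V(\Theta z^\star(x)+e)\le\rho V(x)+C\langle e\rangle^p,\tag{9}$$
$$\Psi(|u-\pi(x)|,\langle x\rangle)\lesssim G(x,u)\lesssim\langle(x,u)\rangle^p,\qquad G(z^\star(x))=0.\tag{10}$$
*For every causal policy,*
$$C^{-1}\mathrm{Gap}(T)-C\le\mathrm{Regret}(T)\le\mathrm{Gap}(T)+C.\tag{11}$$
*If (5) holds, then for all $z\in\mathbb R^{d+m}$ and $x,h\in\mathbb R^d$,*
$$G(z)\lesssim\Psi(|z-z^\star(x)|,\langle x\rangle),\tag{12}$$
$$|\nabla f(x+h)-\nabla f(x)|\lesssim|h|\langle x\rangle^{p-2}\qquad\text{for }f\in\{V,\bar V\}.\tag{13}$$

*Proof sketch.* Controllability removes any offset between two trajectories in $d$ steps. By (5), a large state stays large during those steps, so $V$ inherits the small curvature of $c$. See Appendix A.

The lemma suggests the rate. An experiment of amplitude $\eta$ should give accuracy $1/\eta$, and hence regret $T/\eta^2$ afterwards. Its own price is $\Psi(\eta,M)$, which is smallest after the largest shock.

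There are three obstacles. The experiment must work when the state is much larger than $\eta$. The quadratic loss $T/\eta^2$ must be established for a nonlinear policy computed from an estimated noise law. Finally, the learner must detect instability without paying for a false alarm at every shock.

## 5 PROBE-BASED ESTIMATION

### 5.1 ESTIMATORS

Every estimate of $\Theta$ below is replaced by a nearest point of $\mathcal K$. This at most doubles its error.

**Probe.** A probe of amplitude $\eta$ consists of $d+m$ blocks of $d+1$ steps. It applies $u_t=\bar u_t+\eta\xi_t$, where the nominal inputs $\bar u_t$ are fixed in advance and the $\xi_t$ are independent standard Gaussian vectors. Let the columns of $Z$ be the last state-action pairs of the blocks, and let the columns of $X$ be the states that follow them. The estimate is $XZ^{-1}$.

**Passive estimate.** Let $\eta=2^j$ and $n=j^8\eta^2$. Take $n$ transitions, each selected before its disturbance is seen, and keep those with $\langle z_t\rangle\le j$. With $\phi_t=(1,z_t)$, the *excitation test* passes if the kept transitions satisfy $\lambda_{\min}(\sum\phi_t\phi_t^\top)\ge n/j$. In that case, for each coordinate $i$, minimize over $|\vartheta|\le3\kappa$ the norm of
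$$F(\vartheta)=\sum\phi_t\sin\big(\omega(x_{t+1,i}-\vartheta^\top\phi_t)\big),\qquad\omega=1/(10\kappa j).$$
The minimizer, without its first entry, estimates row $i$ of $\Theta$.

**Median.** The median of $2k-1$ estimates is the one at the center of the smallest ball that contains $k$ of them.

**Recovery.** From state $x$, run five probes with zero nominal inputs and amplitude $\langle x\rangle$, and take their median $\tilde\Theta$. Then apply the $d$ least-norm inputs that would steer the current state to zero under $\tilde\Theta$ without noise.

### 5.2 ERROR BOUNDS

**Lemma 2 (Estimation and Recovery Bounds)** *The following hold conditionally on any past.*

*(a) For all nominal inputs, the probe estimate satisfies*
$$\mathbb P(\|\tilde\Theta-\Theta\|>s/\eta)\le C/s\quad\text{for all }s>0.\tag{14}$$

*(b) The probability that the test passes and the passive estimate has error above $s/\eta$ is at most $C/s$.*

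*(c) If each of $2k-1$ successive estimates satisfies (14) given the earlier ones, their median has error above $s/\eta$ with probability at most $(C/s)^k$.*

*(d) A recovery from $x$ has expected total gap at most $C\langle x\rangle^p$. Its final state $x^+$ satisfies $\mathbb E\langle x^+\rangle^p\le C$.*

*Proof sketch.* A Gaussian perturbation of size $\eta$ makes $\|Z^{-1}\|$ of order at most $1/\eta$, regardless of the mean of $Z$. In a recovery, the estimation error of order $1/\langle x\rangle$ cancels the size of the state. See Appendix B.

## 6 SHOCK-TIMED REINFORCEMENT LEARNING ALGORITHM

The algorithm runs in phases $j=1,2,\dots$, with $\eta=2^j$ and $n=j^8\eta^2$. Each phase uses a model $(\hat\Theta,\hat\nu)$ and its optimal policy $\hat\pi$. The first model has any $\hat\Theta\in\mathcal K$ and zero noise.

A *round* from state $x$ plays $z=(x,\hat\pi(x))$ and observes the next state $x'$. It then runs a recovery if the following alarm is raised:
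$$\langle x\rangle^p>\eta^2\quad\text{and}\quad|x'-\hat\Theta z|>\theta\langle x\rangle.\tag{15}$$
The constant $\theta>0$ is fixed in Appendix D.

**Algorithm 1.** Each phase consists of 17 trials, and each trial has three stages.

1. **Collect.** Play $n$ rounds and store the first transition of each.
2. **Estimate.** If the stored transitions pass the test, record the passive estimate and set $\tau=0$. Otherwise, play further rounds $s=1,2,\dots$ until the observed state $x'$ satisfies
$$\Psi(\eta,\langle x'\rangle)\le s/\eta^2.\tag{16}$$
Call this round $\tau$ and ignore its alarm. Run a probe of amplitude $\eta$ from $x'$ and record its estimate. The nominal inputs are those of the noise-free trajectory of $\hat\pi$ under $\hat\Theta$ from $x'$.
3. **Settle.** Play $n$ rounds and then run one recovery.

At the end of the phase, the new $\hat\Theta$ is the median of the 17 estimates. To form the new $\hat\nu$, select the trial whose stored transitions have the smallest average of $\langle z_t\rangle^p$. Take the empirical law of its residuals $x_{t+1}-\hat\Theta z_t$, computed with the new $\hat\Theta$ and projected onto the ball of radius $\eta$. If this law has $L^p$ norm above $3\kappa$, use zero noise instead.

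Rule (16) buys an experiment once its price falls below the nominal loss accumulated while waiting. The adaptation to the tail comes entirely from this rule.

## 7 REGRET ANALYSIS UNDER HEAVY-TAILED DYNAMICS

### 7.1 FINAL REGRET BOUNDS

Let $q(t)=\inf\{s\ge0:\mathbb P(|w|>s)\le1/t\}$ be the typical size of the largest of $t$ shocks. Define
$$\Lambda(t)=\max\{q(t),\ t^{1/(p+2)}\},\qquad\Phi(t)=\sqrt{t/\Lambda(t)^{2-p}}.$$

**Theorem 1 (Regret Upper Bound)** *Run Algorithm 1 on any system in $\mathcal M(\kappa)$.*

*(a) For every $T\ge2$,*
$$\mathrm{Regret}(T)\le C\sum_{k\ge0:\,2^k\le T}\Phi(2^k)+C\log^9T.$$

*(b) If the system is informative and $\nu$ has full support, then $\mathrm{Regret}(T)=O(\log^9T)$, with a constant that depends on the system.*

For the lower bound, fix a system. Consider all pairs obtained by moving $\Theta$ and translating $\nu$ by at most a small fixed radius. These pairs lie in $\mathcal M(2\kappa)$, as shown in Appendix G. Let $\mathrm{Regret}^\star(T)$ be the minimax regret over this neighborhood.

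**Theorem 2 (Regret Lower Bound)** *At every uninformative system with smooth noise,*
$$\mathrm{Regret}^\star(T)\ge C^{-1}\max_{t\le T}\Phi(t)-C,$$
*where $C$ depends on the system and the radius. If $v^\top\pi$ is linear for some $v\ne0$, the bound holds even when $\nu$ is fixed and known.*

**Corollary 1 (Minimax Rate)** *Consider an uninformative system with smooth noise. If $\mathbb P(|w|>s)$ lies between two positive multiples of $s^{-\alpha}$ for large $s$, with $\alpha>p$, then $\mathrm{Regret}^\star(T)$ has exact order*
$$T^{\frac12-\frac{2-p}{2\min\{\alpha,\,p+2\}}}.$$
*If $\mathbb E|w|^{p+2}<\infty$, its exact order is $T^{p/(p+2)}$.*

*Proof.* Throughout the neighborhood, $\Lambda(t)$ has order $t^{1/\min\{\alpha,p+2\}}$ in the first case and $t^{1/(p+2)}$ in the second. Since $\alpha>1\ge2-p$, the function $\Phi$ has the order of a positive power. The sum in Theorem 1 is therefore $O(\Phi(T))$, which matches Theorem 2. ∎

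For example, take $x_{t+1}=\frac12x_t+\frac18(u_{t,1}+u_{t,2})+w_t$ with $c=\langle z\rangle$. Changing only the noise gives the following local minimax rates.

| Noise | Gaussian | Student, $\alpha=2$ | Student, $\alpha=1.5$ | Student, $\alpha=1.1$ |
|---|---|---|---|---|
| Regret | $T^{1/3}$ | $T^{1/4}$ | $T^{1/6}$ | $T^{1/22}$ |

### 7.2 POLICY PERTURBATION ANALYSIS

We measure the error of a model using the true value function:
$$\varepsilon=\|\hat\Theta-\Theta\|+\sup_y\ \langle y\rangle^{1-p}\Big|\int\nabla V(y+w)\,(\hat\nu-\nu)(dw)\Big|.\tag{17}$$
By (8), $\varepsilon\le C$ for every model.

**Lemma 3 (Policy Perturbation Bound)** *For every system and every model, $|\hat\pi(x)-\pi(x)|\lesssim\varepsilon\langle x\rangle$ for all $x$. Hence $G(x,\hat\pi(x))\lesssim\varepsilon^2\langle x\rangle^p$.*

*Proof sketch.* We run both policies with common noise and subtract their first-order conditions. A discounted sum of the resulting identities bounds the policy error by $C\varepsilon$ plus a small multiple of itself. See Appendix C.

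### 7.3 REGRET OF ONE TRIAL

Choose a constant $\theta'>0$ such that $\theta'|(x,\hat\pi(x))|\le\theta\langle x\rangle/2$ for all models and all $x$. Call a phase *good* if its model satisfies $\|\hat\Theta-\Theta\|\le\theta'$. Put $\beta=1$ in a good phase and $\beta=\eta^2$ otherwise.

For a given trial, let $\mathbb E'$ denote expectation given the history just before the final recovery of the preceding trial. For the very first trial, $\mathbb E'=\mathbb E$. This history determines the model in use. Let $t_j$ be the least power of two with $t_j\Lambda(t_j)^{2-p}\ge16^j$.

**Lemma 4 (Trial Regret Bound)** *For a trial in phase $j$, the $\mathbb E'$-expected total gap of its steps up to time $T$ is at most*
$$C(\varepsilon^2+\eta^{-2})\,\beta\,\big(n+\mathbb E'\min\{\tau,T\}\big).\tag{18}$$
*Moreover, $\tau\le\eta^4$ and $\mathbb E'\tau\le Ct_j$.*

*Proof sketch.* The alarm enforces a drift inequality even when the model is wrong. In a good phase, an alarm requires a large shock at a state that is already large, so its expected cost is small. Rule (16) pays for the probe. See Appendix D.

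### 7.4 MODEL ERROR BOUND

**Lemma 5 (Model Error Bound)** *The model used in phase $j$ satisfies $\mathbb E\varepsilon^4\lesssim\eta^{-4}$. The phase is good with probability at least $1-C\eta^{-9}$.*

*Proof sketch.* The noise law enters (17) only through $\nabla V(y+w)$. This variable has finite variance because $2(p-1)\le p$, even when $V(y+w)$ does not. See Appendix E.

### 7.5 COMBINING THE BOUNDS

We now prove Theorem 1(a). Lemma 5 and $\varepsilon\le C$ give
$$\mathbb E[(\varepsilon^2+\eta^{-2})\beta]\lesssim\eta^{-2}.\tag{19}$$
Phase $j$ lasts at least $4^j$ steps, so only phases $j\le1+\log_4T$ begin by time $T$. Lemma 4 then gives
$$\mathrm{Gap}(T)\lesssim\sum_{j\le1+\log_4T}\big(j^8+4^{-j}\min\{t_j,T\}\big).$$
We have $\min\{t_j,T\}\le1+\sum_k2^k\mathbf 1\{2^k<t_j,\ 2^k\le T\}$. If $2^k<t_j$, the definition of $t_j$ gives $4^{-j}2^k<\Phi(2^k)$. For fixed $k$, the sum of $4^{-j}2^k$ over these $j$ is therefore at most $\frac43\Phi(2^k)$. Exchanging the sums and applying (11) proves the claim. ∎

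Theorem 1(b) is proved in Appendix F, and Theorem 2 in Appendix G.

## 8 CONCLUSION

Heavy-tailed rewards and heavy-tailed dynamics can have opposite effects on learning. For the linear systems and subquadratic costs studied here, large shocks lower the price of information, and the size of the largest shock determines the minimax regret. A learner can attain this rate without knowing the tail.

The results use unconstrained inputs and condition (5), which is restrictive when $p=1$. We have not optimized the dependence on dimension or addressed the computation of $\hat\pi$.

## A PROOF OF THE VALUE AND ACTION-GAP BOUNDS

The function $\Psi$ increases in $\delta$ and decreases in $M$. It changes by at most a constant factor when either argument does. Also,
$$\Psi(\lambda\delta,M)\le\langle\lambda\rangle^2\Psi(\delta,M),\qquad\Psi(\delta+\delta',M)\lesssim\Psi(\delta,M)+\Psi(\delta',M).$$
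Using the Hessian bound in (2) when $|h|\le\langle z\rangle/2$, and the gradient bound otherwise, we obtain
$$c(z+h)-c(z)-\nabla c(z)^\top h\lesssim\Psi(|h|,\langle z\rangle).\tag{20}$$

For $\Theta\in\mathcal K$, least-norm steering gives matrices $D_0,\dots,D_{d-1}$ of norm at most $C$ such that $(D_th)_{t<d}$ is a noise-free state-action trajectory from state $h$ to state $0$.

**Existence.** Let $V_\gamma$ be the optimal discounted cost, with $\gamma\in[1/2,1)$. For a nonnegative cost with compact sublevel sets and weakly continuous transitions, $V_\gamma$ satisfies the Bellman equation and is attained by a stationary policy (Feinberg et al., 2012).

Steering toward zero every $d$ steps shows that $V_\gamma$ is finite and that $(1-\gamma)V_\gamma(0)\le C$. The function $V_\gamma$ is convex, being the infimum of a jointly convex functional over inputs adapted to the noise. It is coercive, so it has a minimizer $x_\gamma$.

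Let $(z_t)_{t\ge0}$ be the optimal trajectory from $x_\gamma$. Then
$$\sum_{t<d}\gamma^t\mathbb Ec(z_t)=V_\gamma(x_\gamma)-\gamma^d\mathbb EV_\gamma(x_d)\le(1-\gamma^d)V_\gamma(x_\gamma)\le C.$$
In particular, $|x_\gamma|\le C$. From any $x$, the trajectory $z_t+D_t(x-x_\gamma)$ merges with $(z_t)$ after $d$ steps. Thus $U_\gamma=V_\gamma-V_\gamma(x_\gamma)$ satisfies $0\le U_\gamma\le C\langle\cdot\rangle^p$.

The Bellman equation reads
$$(1-\gamma)V_\gamma(x_\gamma)+U_\gamma(x)=\min_u\{c(z)+\gamma\mathbb EU_\gamma(\Theta z+w)\},$$
so its minimizers satisfy $|u|\lesssim\langle x\rangle$. Along a sequence $\gamma\to1$, the first term converges to some $J\in[\mu,C]$, and the convex functions $U_\gamma$ converge locally uniformly to some $U$. The expectations converge pointwise by dominated convergence, and hence locally uniformly by convexity.

Therefore $V=U+J$ satisfies $\min_uG(x,u)=0$ and $\mu\langle x\rangle^p\le V(x)\lesssim\langle x\rangle^p$. Since $c$ is strictly convex, the minimizer $\pi(x)$ is unique and continuous. It satisfies $|\pi(x)|\lesssim\langle x\rangle$.

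The algorithm solves only models with finitely many noise atoms. The solutions with the above bounds form a compact-valued correspondence with closed graph in the parameters, and we fix a Borel selection.

**Differentiability.** Let $(z_t)_{t\ge0}$ follow $\pi$ from $x$. Use $G=0$ on this trajectory and $G\ge0$ on $z_t+D_th$. With $g=\sum_{t<d}D_t^\top\mathbb E\nabla c(z_t)$, inequality (20) gives
$$V(x+h)-V(x)\le\sum_{t<d}\mathbb E[c(z_t+D_th)-c(z_t)]\le g^\top h+C\sum_{t<d}\mathbb E\Psi(|h|,\langle x_t\rangle).\tag{21}$$
The remainder is $O(|h|^2)$. As in Benveniste & Scheinkman (1979), convexity implies that $V$ is differentiable with $\nabla V(x)=g$, and hence is $C^1$. Convexity and the growth of $V$ give the gradient bound in (8).

**Drift.** Let $y=\Theta z^\star(x)$. For a constant $c_0>0$,
$$\bar V(y)=V(x)+J-c(z^\star(x))\le(1-2c_0)V(x)+J.$$
By (8) and Young's inequality,
$$V(y+e)-\bar V(y)\le C\,\mathbb E\big[(|e|+|w|)(\langle x\rangle+|e|+|w|)^{p-1}\big]\le c_0V(x)+C\langle e\rangle^p.$$
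Adding these bounds proves (9).

**Gap bounds.** The upper bound in (10) follows from (2) and (8). For the lower bound, let $\delta=|u-\pi(x)|$. The function $G-\mu\langle z\rangle^p$ is convex in $u$, and
$$\lambda_{\min}\big(\nabla^2_{uu}\langle z\rangle^p\big)\ge\langle x\rangle^2\langle z\rangle^{p-4}.\tag{22}$$
Hence $G\gtrsim\delta^2\langle x\rangle^{p-2}$ for $\delta\le C'\langle x\rangle$. If $C'$ is large and $\delta>C'\langle x\rangle$, then $G\ge\mu|u|^p-C\langle x\rangle^p\gtrsim\delta^p$. This proves (10).

Now assume (5). Since $2-p\le1$, Markov's inequality gives
$$\mathbb E\langle y+w\rangle^{p-2}\le(\langle y\rangle/2)^{p-2}+\mathbb P(|w|>\langle y\rangle/2)\lesssim\langle y\rangle^{p-2}.$$
Thus $\mathbb E\Psi(\delta,\langle y+w\rangle)\lesssim\Psi(\delta,\langle y\rangle)$. Iterating this with (5) in (21) gives, first for $f=V$ and then for $f=\bar V$,
$$0\le f(x+h)-f(x)-\nabla f(x)^\top h\lesssim\Psi(|h|,\langle x\rangle).\tag{23}$$
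The middle expression is convex and nonnegative in $h$. The norm of its gradient at $h$ is therefore at most its supremum over the ball of radius $2|h|$, divided by $|h|$. This proves (13).

Finally, $G$ and $\nabla G$ vanish at $z^\star(x)$. Expand $G$ there, using (20) for $c$, (23) and (5) for $\bar V$, and concavity for $-V$. This proves (12).

**Regret.** By (10) and induction, the expected cost is finite if and only if $\mathrm{Gap}(T)$ is finite. Assume that it is. Then
$$\sum_{s\le t}(\mathbb Ec(z_s)-J)=\mathrm{Gap}(t)+V(0)-\mathbb EV(x_{t+1}).\tag{24}$$
So the expected cost is at most $TJ+\mathrm{Gap}(T)+C$.

Let $t\le T$ be the last index with $\mathbb Ec(z_t)\le2J$, or $0$ if there is none. Then $\mathbb EV(x_{t+1})\le C$. For $s>t$, we have $\mathbb Ec(z_s)-J\ge\mathbb Ec(z_s)/2\gtrsim\mathbb EG(z_s)$. So the expected cost is at least $TJ+\mathrm{Gap}(T)/C-C$. In particular, the infimum in (3) is within $C$ of $TJ$, and (11) follows. ∎

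**The examples.** Let $c=\langle z\rangle^p$, $z=(x,u)=z^\star(x)$ and $y=\Theta z$. The first-order condition is
$$p\langle z\rangle^{p-2}u=-B^\top\nabla\bar V(y).\tag{25}$$

If $p>1$ and $A$ is invertible, then $\langle x\rangle\lesssim\langle y\rangle+|u|\lesssim\langle y\rangle+\langle x\rangle^{2-p}\langle y\rangle^{p-1}$, with constants depending also on $\|A^{-1}\|$. This gives (5).

If $p=1$ and $\|A\|+2\|B\|\le1$, the identity $\nabla V(x)=\nabla_xc(z)+A^\top\nabla\bar V(y)$ gives $|\nabla V|\le1/(1-\|A\|)$. Then (25) gives $|u|\le\langle z\rangle/2$, so $|u|\le\langle x\rangle/\sqrt3$. Since $\sigma_{\min}(A)\ge\|B\|$, we obtain $|y|\ge\|B\|(|x|-\langle x\rangle/\sqrt3)$, and (5) follows.

If $Bv=0$, then (25) gives $v^\top\pi\equiv0$.

Finally, suppose that $d=m=1$, the noise is Gaussian and $\pi$ is affine. The right side of (25) is then an entire function of $x$. It is not identically zero, by (5) and the coercivity of $\bar V$. Thus $\pi\not\equiv0$, and the continuation of the left side is unbounded near a nonreal zero of $1+x^2+\pi(x)^2$. This is a contradiction.

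## B PROOF OF THE ESTIMATION AND RECOVERY BOUNDS

**(a)** Condition on the past and on the disturbances during the probe. Then $Z=Z_0+\eta\mathcal L_\Theta\xi$, where $Z_0$ is fixed and $\mathcal L_\Theta$ is linear and block triangular. Each diagonal block is onto, since the first $d$ inputs of a block control its last state and the last input is free. By compactness, the least singular value of $\mathcal L_\Theta^\top$ is bounded below on $\mathcal K$.

Hence $Z$ has the law of $Z_1+c_0\eta\Gamma$, where $c_0>0$ is a constant and $\Gamma$ is a standard Gaussian matrix independent of $Z_1$. Condition on $Z_1$ and on all columns but one. The distance from the remaining column to the span of the others is at most $a$ with probability at most $Ca/\eta$.

The rows of $Z^{-1}$ have norms equal to the reciprocals of these distances. So $\mathbb P(\|Z^{-1}\|>a/\eta)\le C/a$, given the disturbances. The estimation error is $WZ^{-1}$, where $W$ contains $d+m$ disturbances. It exceeds $s/\eta$ with probability at most $C\,\mathbb E\|W\|/s$.

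**(b)** Write $\mathbb Ee^{\mathrm i\omega w_i}=\varrho e^{\mathrm i\omega b}$, where $w_i$ is coordinate $i$ of $w$. This number is within $\omega\kappa\le1/10$ of $1$, so we may take $\varrho\ge0.9$ and $|b|\le2\kappa$. Let $\vartheta^\star$ consist of $b$ followed by row $i$ of $\Theta$. Then $|\vartheta^\star|\le3\kappa$.

The sum of the conditional means of the terms of $F$ is
$$\bar F(\vartheta)=\varrho\sum\phi_t\sin\big(\omega(\vartheta^\star-\vartheta)^\top\phi_t\big).$$
The arguments of the sines have absolute value at most $0.6$. So, when the test passes,
$$(\vartheta^\star-\vartheta)^\top\bar F(\vartheta)\ge\frac{\omega n}{2j}|\vartheta-\vartheta^\star|^2.$$

The difference $F-\bar F$ is a martingale with increments at most $2j$, and it is $nj$-Lipschitz in $\vartheta$. Azuma's inequality on a $1/n$-net gives $\sup_\vartheta|F-\bar F|\lesssim j^2\sqrt n$, except with probability $Cn^{1+d+m}e^{-j^2}\lesssim1/\eta$.

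Since $\bar F(\vartheta^\star)=0$, the minimizer $\hat\vartheta$ then satisfies $|\bar F(\hat\vartheta)|\lesssim j^2\sqrt n$. Its error is at most $Cj^4/\sqrt n=C/\eta$. The projected estimate always has error at most $2\kappa$, so only $s\le2\kappa\eta$ matters. This proves (b).

**(c)** If $k$ estimates are within $a$ of $\Theta$, the selected ball has radius at most $2a$ and contains one of them. The median is then within $3a$ of $\Theta$. Otherwise, at least $k$ estimates have error above $a$. Take $a=s/(3\eta)$, apply a union bound over the $k$-subsets, and condition successively.

**(d)** Let $M=\langle x\rangle$, let $\xi$ collect the Gaussian inputs, and let $W=\sum|w_t|$ over the recovery. The recovery has constant length, so $|z_t|\lesssim M\langle\xi\rangle+W$ throughout. The gap bound follows from (10).

The $d$-step transition matrices are Lipschitz in $\Theta$ on $\mathcal K$, and $\|\tilde\Theta-\Theta\|\le2\kappa$. Hence
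$$|x^+|\lesssim M\|\tilde\Theta-\Theta\|\langle\xi\rangle+W.$$
By (c) with $k=3$, the variable $M\|\tilde\Theta-\Theta\|$ has bounded second moment. Since $p<2$, Hölder's inequality gives $\mathbb E\langle x^+\rangle^p\le C$. ∎

## C PROOF OF THE POLICY PERTURBATION BOUND

By (8), we may assume that $\varepsilon$ is below a small constant. The quantities
$$\Pi=\sup_x\frac{|\pi(x)-\hat\pi(x)|}{\langle x\rangle},\qquad\Delta=\sup_x\frac{|\nabla V(x)-\nabla\hat V(x)|}{\langle x\rangle^{p-1}}$$
are finite. Define
$$r(z)=\nabla c(z)+\hat\Theta^\top\!\int\nabla V(\hat\Theta z+w)\,\hat\nu(dw)-(\nabla V(x),0).$$
Compare this with $\nabla G(z^\star(x))=0$, using (2), (5), (13) and (17). For $|u|\lesssim\langle x\rangle$, we obtain
$$|r(x,u)|\lesssim\varepsilon\langle x\rangle^{p-1}+|u-\pi(x)|\langle x\rangle^{p-2}.\tag{26}$$
With $\hat V$ in place of $V$, the expression defining $r$ vanishes at $(x,\hat\pi(x))$.

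Fix $x$ and put $M=\langle x\rangle$. Run $\pi$ and $\hat\pi$ from $x$ *in the estimated model*, with common noise. Call the trajectories $(z_t)_{t\ge0}$ and $(\hat z_t)_{t\ge0}$. For small $\varepsilon$, (9) gives a constant $\rho'<1$ with
$$V(x_{t+1})\le\rho'V(x_t)+C\langle w_t\rangle^p.\tag{27}$$
Together with (9) for $\hat V$, this gives $\mathbb E\langle z_t\rangle^p+\mathbb E\langle\hat z_t\rangle^p\lesssim M^p$ for all $t$.

**Gradient error.** Write $f=V-\hat V$, and let $\mathbb E_t$ condition on the trajectories up to time $t$. Then
$$r(\hat z_t)=\hat\Theta^\top\mathbb E_t\nabla f(\hat x_{t+1})-(\nabla f(\hat x_t),0).$$
Pair this with the steering trajectories of $\hat\Theta$ and telescope. This gives $\nabla f(x)=-\sum_{t<d}\hat D_t^\top\mathbb Er(\hat z_t)$. By (26),
$$\Delta\lesssim\varepsilon+\Pi.\tag{28}$$

**A discounted identity.** Let $h_t=z_t-\hat z_t$, and define
$$a_t=\mathbb E\,(\nabla V(x_t)-\nabla\hat V(\hat x_t))^\top(x_t-\hat x_t),$$
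$$b_t=\mathbb E\,\langle x_t\rangle^{p-1}|h_t|,\qquad g_t=\mathbb E\,(\nabla c(z_t)-\nabla c(\hat z_t))^\top h_t\ge0.$$
All three sequences are bounded. Since $x_{t+1}-\hat x_{t+1}=\hat\Theta h_t$ is known at time $t$,
$$g_t=a_t-a_{t+1}+\mathbb E\,r(z_t)^\top h_t\le a_t-a_{t+1}+C\varepsilon b_t.$$
We have $a_0=0$, and the monotonicity of $\nabla\hat V$ gives $a_t\ge-\Delta b_t$. For $\gamma\in[1/2,1)$, summation by parts yields
$$\sum_t\gamma^tg_t\lesssim\big(\varepsilon+(1-\gamma)\Delta\big)\sum_t\gamma^tb_t.\tag{29}$$
We show below that, with a constant independent of $\gamma$,
$$\sum_t\gamma^tb_t\lesssim M^{p/2}\sum_t\gamma^t\sqrt{g_t}.\tag{30}$$

By Cauchy–Schwarz, the last sum is at most $(\sum_t\gamma^tg_t)^{1/2}(1-\gamma)^{-1/2}$. By (22), $g_0\gtrsim M^{p-2}|\pi(x)-\hat\pi(x)|^2$. Substitute these bounds and take the supremum over $x$ to obtain
$$\Pi\lesssim\frac{\varepsilon}{\sqrt{1-\gamma}}+\sqrt{1-\gamma}\,\Delta.$$
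Using (28) and choosing $1-\gamma$ to be a small constant gives $\Pi\lesssim\varepsilon$. The gap bound in Lemma 3 follows from (12).

**Proof of (30) for $p>1$.** The Hessian of $\langle z\rangle^p$ has eigenvalues at least $p(p-1)\langle z\rangle^{p-2}$. So $g_t\gtrsim\mathbb E(\langle z_t\rangle+\langle\hat z_t\rangle)^{p-2}|h_t|^2$. Cauchy–Schwarz gives $b_t\lesssim M^{p/2}\sqrt{g_t}$.

**Proof of (30) for $p=1$.** Here the radial curvature is too small, so we treat that direction separately. Put
$$s_t=\frac{\langle\hat z_t\rangle}{\langle z_t\rangle}-1,\qquad e_t=\hat z_t-(1+s_t)z_t,\qquad\sigma_t=(s_t^2+|e_t|^2)^{1/2}.$$
Let $\mathbf n$ and $\hat{\mathbf n}$ be the unit vectors along $(1,z_t)$ and $(1,\hat z_t)$. Then $\sigma_t=\langle\hat z_t\rangle|\mathbf n-\hat{\mathbf n}|$, and
$$(\nabla\langle z_t\rangle-\nabla\langle\hat z_t\rangle)^\top h_t=\tfrac12(\langle z_t\rangle+\langle\hat z_t\rangle)|\mathbf n-\hat{\mathbf n}|^2.$$
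By (2) and Cauchy–Schwarz, $\mathbb E\sigma_t\lesssim\sqrt{Mg_t}$.

Let $e^x_t$ be the state part of $e_t$. Computing $\hat x_{t+1}-x_{t+1}$ in two ways gives
$$s_{t+1}x_{t+1}+e^x_{t+1}=s_t(x_{t+1}-w_t)+\hat\Theta e_t.$$
Hence $|s_{t+1}-s_t|\langle x_{t+1}\rangle\lesssim\sigma_t\langle w_t\rangle+\sigma_{t+1}$. By (27), the sequence $k_t=\mathbb E|s_t|V(x_t)$ satisfies
$$k_{t+1}\le\rho'k_t+C\,\mathbb E\sigma_t+C\,\mathbb E\sigma_{t+1}.$$
Also $k_0\lesssim\sigma_0$, because $s_0x+e_0^x=0$. Therefore $\sum_t\gamma^tk_t\lesssim\sum_t\gamma^t\mathbb E\sigma_t$. Since $b_t\lesssim k_t+\mathbb E\sigma_t$, inequality (30) follows. ∎

## D PROOF OF THE TRIAL REGRET BOUND

Let $X_0,X_1,\dots$ be the starting states of the rounds of the trial. For the analysis, continue this sequence as if no probe interrupted it. Lemma 2(d) gives $\mathbb E'\langle X_0\rangle^p\le C$.

**Drift of a round.** Consider a round from $x$, and let $e=x'-\hat\Theta z$. In a good phase, $|e|\le\theta\langle x\rangle/2+|w|$. In any phase, the absence of an alarm implies that $|e|\le\theta\langle x\rangle$ or $|e|^p\lesssim\eta^2+|w|^p$. Thus, without an alarm,
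$$\langle e\rangle^p\lesssim\theta^p\langle x\rangle^p+\beta+|w|^p,$$
with a constant independent of $\theta$.

Apply (9) to $\hat V$ in this case, and apply Lemma 2(d) after an alarm. For a sufficiently small constant $\theta$, there is $\rho_1<1$ with
$$\mathbb E[\hat V(X_{s+1})\mid\text{past}]\le\rho_1\hat V(X_s)+C\beta.\tag{31}$$
For every bounded stopping time $\sigma$, it follows that
$$\mathbb E'\sum_{s<\sigma}\langle X_s\rangle^p\lesssim\mathbb E'\langle X_0\rangle^p+\beta\,\mathbb E'\sigma.\tag{32}$$

**Gap of a round.** The first step has gap at most $C\varepsilon^2\langle x\rangle^p$, by Lemma 3. The recovery has expected gap at most $C\,\mathbb E[\langle x'\rangle^p\mathbf 1\{\text{alarm}\}]$.

If the phase is not good, then $\varepsilon\ge\theta'$, so this is at most $C\varepsilon^2\langle x\rangle^p$. If the phase is good, an alarm requires $|w|>\theta\langle x\rangle/2$, and hence $\langle x'\rangle\lesssim|w|$. The expected gap of the recovery is then at most $C\mathbf 1\{\langle x\rangle^p>\eta^2\}\le C\eta^{-2}\langle x\rangle^p$.

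With $\lambda=\varepsilon^2+\eta^{-2}$, every round therefore has expected gap at most $C\lambda\langle x\rangle^p$.

**Gap of a probe.** Let the probe start at $x'$, and put $M=\langle x'\rangle$. Let $\bar z_t$ be its nominal trajectory, and let $W=\sum|w_t|$ over its steps. Linearity and Lemma 3 give
$$|z_t-z^\star(\bar x_t)|\lesssim\varepsilon M+\eta|\xi|+W.$$
If $\varepsilon$ is below a small constant, then (5) and Lemma 3 give $\langle\bar x_t\rangle\asymp M$. By (12), the expected gap of the probe is at most
$$C\big(\varepsilon^2M^p+\Psi(\eta,M)+1\big).\tag{33}$$
For larger $\varepsilon$, the same bound follows from (10) and $\eta^p\lesssim M^p+\Psi(\eta,M)$. The final state of the probe has $p$-th moment at most $C(M^p+\eta^p)$.

**Summing over the trial.** Put $N=n+\mathbb E'\min\{\tau,T\}$. By (32), the first $n+\min\{\tau,T\}$ rounds contribute at most $C\lambda\beta N$.

The remaining steps matter only when $\tau\le T$. If the test passed, put $M=\langle X_n\rangle$. In each round, $\mathbb E[\langle x'\rangle^p\mid\text{past}]\lesssim\langle x\rangle^p$. Bounding the last observed state by the sum over all rounds, we obtain from (31) and (32) that
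$$\mathbb E'[M^p\mathbf 1\{\tau\le T\}]\lesssim\beta N.$$
At a probe, $\Psi(\eta,M)\le\tau/\eta^2$. Since $\lambda n\ge1$, (33) contributes at most $C\lambda\beta N$.

By (31) and (32), the settling rounds cost at most $C\lambda(M^p+\eta^p+\beta n)$. The final recovery costs at most $C\rho_1^n(M^p+\eta^p)+C\beta$. Since $\eta^p\le n$ and $\rho_1^n\lesssim\eta^{-2}$, both contribute at most $C\lambda\beta N$. This proves (18).

**Waiting time.** Since $\Psi(\eta,M)\le\eta^p$, we have $\tau\le\lceil\eta^{p+2}\rceil\le\eta^4$. If $\Lambda(t_j)=t_j^{1/(p+2)}$, then $t_j\ge\eta^{p+2}$ and we are done.

Otherwise, put $q=q(t_j)=\Lambda(t_j)$. For every $y$,
$$\mathbb P\big(\langle y+w\rangle\ge q/(6\kappa)\big)\ge1/(2t_j).$$
This is trivial if $q\le6\kappa$. If $q>6\kappa$ and $|y|\le2q/3$, use $\mathbb P(|w|\ge q)\ge1/t_j$. In the remaining case, use $\mathbb P(|w|\le2\kappa)\ge1/2$.

On the displayed event, $\Psi(\eta,\langle y+w\rangle)\le6\kappa\eta^2q^{p-2}\le6\kappa t_j/\eta^2$. So every round $s\ge6\kappa t_j$ ends the wait with conditional probability at least $1/(2t_j)$. Hence $\mathbb E'\tau\lesssim t_j$. ∎

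## E PROOF OF THE MODEL ERROR BOUND

The claims are trivial in the first phase. Consider the model built at the end of phase $j$, and let $\varepsilon_0$ be its error in $\Theta$. Lemma 2(a)–(c) gives
$$\mathbb P(\eta\varepsilon_0>s)\lesssim s^{-9},\tag{34}$$
regardless of the model used during the phase. This proves the probability bound for good phases.

Let $H\ge1$ be the smallest of the 17 averages of $\langle z_t\rangle^p$. In a good phase, each average has $\mathbb E'$-expectation at most $C$, by (32). Markov's inequality and successive conditioning give
$$\mathbb P(\text{phase }j\text{ is good and }H>s)\lesssim s^{-17}.\tag{35}$$

**Reference noise laws.** Write $[w]$ for the projection of $w$ onto the ball of radius $\eta$. The $n$ stored disturbances of a trial are i.i.d., since their times are selected in advance of them. Let $\nu_n$ be the empirical law of their projections. We claim that, except with probability $C\eta^{-4}$, all 17 trials satisfy
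$$\|w\|_{L^p(\nu_n)}\le2\kappa,\qquad\sup_y\langle y\rangle^{1-p}\Big|\int\nabla V(y+w)\,(\nu_n-\nu)(dw)\Big|\lesssim\frac1\eta.\tag{36}$$

The variable $|[w]|^p$ is at most $\eta^2$ and has mean at most $\kappa^p$. By Bernstein's inequality, the first bound fails with probability at most $e^{-j^8/C}$.

For the second bound, (8) shows that projection creates a bias of at most $C\,\mathbb E[|w|^{p-1}\mathbf 1\{|w|>\eta\}]\lesssim1/\eta$. The variable $\langle y\rangle^{1-p}\nabla V(y+[w])$ has norm at most $C\eta$, and its second moment is at most $C\,\mathbb E\langle w\rangle^{2p-2}\le C$. For fixed $y$, Bernstein's inequality bounds the deviation of its average by $1/\eta$, except with probability $Ce^{-j^8/C}$.

Take a union bound over a $1/\eta$-net of $\{|y|\le\eta^2\}$, which has at most $C\eta^{3d}$ points, and extend to the ball using (13). For $|y|>\eta^2$, (13) directly gives $|\nabla V(y+[w])-\nabla V(y)|\lesssim\langle y\rangle^{p-1}/\eta$. This proves the claim.

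**Residuals.** Each projected residual is within $\varepsilon_0|z_t|$ of $[w_t]$. Suppose that (36) holds and $\varepsilon_0H\le1$. Then the residual law has $L^p$ norm at most $2\kappa+1\le3\kappa$, so it is kept. By (13), $\nabla V$ is globally Lipschitz, and therefore
$$\varepsilon\lesssim\varepsilon_0H+1/\eta.$$
This also holds when $\varepsilon_0H>1$, since $\varepsilon\le C$.

By (34), (35) and Cauchy–Schwarz, $\mathbb E[(\eta\varepsilon_0H)^4\mathbf 1\{\text{phase }j\text{ is good}\}]\le C$. The event that phase $j$ is not good or (36) fails has probability $O(\eta^{-4})$, and $\varepsilon\le C$ on it. The next phase has amplitude $2\eta$, so the lemma follows. ∎

## F PROOF OF THE BOUND FOR INFORMATIVE SYSTEMS

Constants in this appendix may depend on the system. The coordinates of $\phi(x)=(1,x,\pi(x))$ are linearly independent continuous functions, so they are linearly independent on some ball. Let $\chi:\mathbb R^d\to[0,1]$ be continuous, compactly supported and equal to one on that ball.

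Since $\nu$ has full support, the matrix $\mathbb E[(\chi\phi\phi^\top)(y+w)]$ is positive definite and continuous in $y$. Its least eigenvalue is therefore bounded below on any given bounded set. By Lemma 3, this remains true with $\hat\pi$ in place of $\pi$ if $\varepsilon\le c_1$, for a small $c_1\le\theta'$ depending on the set.

In a good phase, (31) and $\hat V\ge\mu$ give constants $C_1,C_2>1$ and $\rho_2<1$ such that
$$\mathbb E[\hat V(X_{s+1})\mid\text{past}]\le\rho_2\,C_2^{\mathbf 1\{\hat V(X_s)\le C_1\}}\,\hat V(X_s).$$
Let $N$ count the indices $s<n-1$ with $\hat V(X_s)\le C_1$. The resulting supermartingale gives $\mathbb E'C_2^{-N}\lesssim\rho_2^n$. Hence $N\ge n/C$, except with probability $Ce^{-n/C}$.

For large $j$, these $N$ rounds raise no alarm, and their values of $\Theta z$ lie in a fixed bounded set. Choose $c_1$ for that set and suppose $\varepsilon\le c_1$. Each of these rounds is then followed by a stored transition for which $\chi(x_t)\phi_t\phi_t^\top$ has conditional mean with least eigenvalue at least $1/C$. These matrices are bounded, and they vanish unless $\langle z_t\rangle\le j$. By Azuma's inequality, the test passes except with probability $Ce^{-n/C}$.

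Since $\tau\le\eta^4$, we obtain $\mathbb E'\tau\le C+\eta^4\mathbf 1\{\varepsilon>c_1\}$ in every phase. By (18), (19) and Lemma 5, a trial has expected gap at most
$$Cj^8+C\eta^4\big(\mathbb P(\varepsilon>c_1)+\eta^2\,\mathbb P(\text{the phase is not good})\big)\lesssim j^8.$$
Summing over $j\le1+\log_4T$ proves Theorem 1(b). ∎

## G PROOF OF THE REGRET LOWER BOUND

Constants may again depend on the system. Moving $\Theta$ and translating $\nu$ by at most $\zeta$ gives a model with error $O(\zeta)$ in (17), by (13). Apply Lemma 3 with $2\kappa$ in place of $\kappa$. The optimal policy moves by $O(\zeta\langle x\rangle)$, so the new model lies in $\mathcal M(2\kappa)$ for small $\zeta$.

**An alternative that $\pi$ cannot detect.** Let $v$ be a unit vector for which $\ell(z)=v^\top(u-\pi(x))$ is affine. By (5) and the coercivity of $\bar V$, we have $\nabla\bar V(\Theta z^\star(x))\ne0$ for large $x$. So there are a ball $S_0$, a unit vector $b$ and $c_1>0$ with $b^\top\nabla\bar V(\Theta z^\star(x))\ge c_1$ on $S_0$.

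For small $\zeta>0$, consider
$$x_{t+1}=\Theta z_t+\zeta b\,\ell(z_t)+w_t.\tag{37}$$
This system lies in the neighborhood, and its noise law is unchanged if $\ell$ is linear. We mark its quantities with the subscript $\zeta$. Under $\pi$, systems (1) and (37) generate the same trajectory.

**The two optimal policies differ.** In (37), use the policy $\pi-a_0\zeta v\mathbf 1_{S_0}$, where $a_0>0$ is a small constant. The quantity $c(z)+\mathbb EV(x')-V(x)-J$ vanishes outside $S_0$. On $S_0$, it equals
$$G(z)+\bar V(\Theta z-a_0\zeta^2b)-\bar V(\Theta z)\le Ca_0^2\zeta^2-c_1a_0\zeta^2/2\le-c_1a_0\zeta^2/4,$$
by (12) and (13).

Under this policy, (9) bounds $\mathbb EV(x_t)$ uniformly in $t$ and $\zeta$. Since the noise density is positive, $\mathbb P(x_t\in S_0)$ is bounded below for $t\ge2$. Averaging over time gives $J_\zeta\le J-c_2\zeta^2$.

Put $g(x)=G_\zeta(x,\pi(x))$. By Lemma 3 and (12), $g(x)\lesssim\zeta^2\langle x\rangle^p$. Now run $\pi$. By (24), the time average of $\mathbb Eg(x_t)$ tends to $J-J_\zeta$. So $\mathbb Eg(x_t)\ge c_2\zeta^2/2$ for some $t\ge2$.

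Along this trajectory, (9) shows that $V(x_t)$ is stochastically dominated by $V(0)+C\sum_{i\ge1}\rho^{i-1}\langle w_i\rangle^p$. Thus the variables $\langle x_t\rangle^p$ are uniformly integrable. There are therefore $R,c_3>0$, independent of $\zeta$, such that
$$S=\{x:|x|\le R,\ g(x)\ge c_3\zeta^2\}\quad\text{satisfies}\quad\mathbb P(x_t\in S)\ge c_3.$$

Since $\mathbb P(x_t\in S)\le\sup_y\nu(S-y)$ and $\nu$ has a density, the Lebesgue measure of $S$ is bounded below. Positivity of the density and (12) now give, uniformly in $\zeta$,
$$\inf_{|y|\le R'}\nu(S-y)\ge c_4(R')>0\ \text{ for every }R',\qquad|\pi-\pi_\zeta|\ge c_5\zeta\ \text{ on }S.\tag{38}$$

**A likely event.** Let $T$ be large. Write $\Phi=\Phi(T)$ and $\Lambda=\Lambda(T)$, and take $\zeta^2=\Phi/T\le T^{-1/2}$. Then
$$\Phi\le\Lambda^p,\qquad\zeta^2\Lambda^{2-p}\Phi=1.$$
Fix any algorithm and a constant $a\in(0,1]$ to be chosen. We may assume that $\mathrm{Gap}(T)\le a\Phi/100$ in system (1), since otherwise the gap is already of order at least $\Phi$.

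Put $\delta_t=|u_t-\pi(x_t)|$. By (10), $\delta_t^p\le\lambda\langle x_t\rangle^p+C_\lambda G(z_t)$ for every $\lambda>0$. So (9) gives a constant $\rho'<1$ with
$$V(x_{t+1})\le\rho'V(x_t)+C\langle w_t\rangle^p+CG(z_t).\tag{39}$$
Let $\mathcal E$ be the event that
$$\text{(i) }\sum_{t\le T}G(z_t)\le a\Phi,\qquad\text{(ii) }\max_{t\le T}\langle x_t\rangle\le C_1\Lambda,\qquad\text{(iii) }\#\{t\le T:x_t\in S\}\ge c_6T.$$

Condition (i) has probability at least $0.99$. With probability at least $(1-1/T)^T\ge1/4$, all $T$ disturbances have norm at most $q(T)$. Together with (i) and (39), this implies (ii) for a large constant $C_1$.

By (39) and (10), $\mathbb E\sum_{t\le T}\langle z_t\rangle^p\lesssim T$. So, for a large constant $R'$, with probability at least $0.99$ there are at least $T/2$ indices $t<T$ with $|\Theta z_t|\le R'$. By (38) and Azuma's inequality, (iii) holds with probability at least $0.98$ for a small $c_6$.

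Hence $\mathbb P(\mathcal E)\ge1/5$, and $C_1,c_6$ do not depend on $a$.

**Change of measure.** Let $\sigma$ be the first time at which the partial sum in (i) or the state in (ii) exceeds its limit, or $T$ if neither does. The event $\mathcal E$ is determined by $z_1,\dots,z_\sigma$.

For $t<\sigma$, we have $\langle x_t\rangle\lesssim\Lambda$ and $G(z_t)\le\Lambda^p$. By (10), $\delta_t\lesssim\Lambda$, and hence $\delta_t^2\lesssim\Lambda^{2-p}G(z_t)$. Since $|\ell(z_t)|\le\delta_t$, the chain rule and (6) bound the divergence between the stopped trajectories by
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_\zeta)\le I\zeta^2\,\mathbb E\sum_{t<\sigma}\delta_t^2\lesssim\zeta^2\Lambda^{2-p}\Phi=1.$$
Data processing gives $\mathbb P(\mathcal E)\log(1/\mathbb P_\zeta(\mathcal E))\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P_\zeta)+\log2$. Thus $\mathbb P_\zeta(\mathcal E)$ is bounded below.

On $\mathcal E$, each visit to $S$ with $\delta_t\ge c_5\zeta/2$ has $G(z_t)\gtrsim\zeta^2$. By (i), there are at most $CaT$ such visits. Choose $a$ so that $Ca\le c_6/2$.

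At least $c_6T/2$ visits remain. At each of them, (38) gives $|u_t-\pi_\zeta(x_t)|\ge c_5\zeta/2$, so $G_\zeta(z_t)\gtrsim\zeta^2$. Therefore
$$\mathrm{Gap}_\zeta(T)\gtrsim T\zeta^2=\Phi(T).$$

For every large $T$, one of the two systems thus has expected total gap at least $\Phi(T)/C$. The expected total gap is nondecreasing in the horizon, so we may apply this at any sufficiently large $t\le T$. Inequality (11) completes the proof of Theorem 2. ∎
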